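# A Short Proof of Asymptotic Normality of Sample Eigenvalues in the Spiked Covariance Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* Paul (2007) proved that, in the real Gaussian spiked covariance model, the sample eigenvalue attached to a simple population eigenvalue above the phase transition is asymptotically normal. This paper gives an elementary proof, for any finite number of spikes and any positive limiting ratio of dimension to sample size. In a basis adapted to the data, a geometric sequence is almost an eigenvector, and its Rayleigh quotient is, to first order, a weighted sum of independent chi variables. The proof uses no resolvent and no limit theorem of random matrix theory. The same vector yields the almost sure limits of the leading eigenvalues and Paul's two limit theorems for the eigenvectors.

*Key words and phrases:* Bidiagonalization, principal component analysis, Rayleigh quotient, spiked covariance model.

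## 1. Introduction

For Gaussian data of fixed dimension, a sample eigenvalue is asymptotically normal about its population counterpart when the latter is simple (Anderson (1963)). The spiked model of Johnstone (2001) is the standard setting for the same question in growing dimension. Here $X_1,\ldots,X_n$ are i.i.d. real $N$-variate normal vectors with mean zero and covariance
$$\Sigma=\mathrm{diag}(\ell_1,\ldots,\ell_M,1,\ldots,1),\qquad \ell_1\ge\cdots\ge\ell_M>1 .$$
The number $M$ and the spikes $\ell_k$ are fixed, and $N/n\to\gamma\in(0,\infty)$. With $\mathbf X=(X_1:\cdots:X_n)$, the sample covariance matrix is $\mathbf S=\mathbf X\mathbf X^T/n$.

Baik, Ben Arous and Péché (2005) found a phase transition at $1+\sqrt\gamma$ for complex data, and Baik and Silverstein (2006) obtained the almost sure limits of the sample eigenvalues. The main result of Paul (2007), his Theorem 3, is the central limit theorem above the transition for real data.

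Paul reduces the eigenvalue equation to an $M\times M$ equation involving the resolvent of the noise block. Bai and Yao (2008) and Benaych-Georges, Guionnet and Maïda (2011) use reductions of the same kind. So do Johnstone and Yang (2018), whose account is the most streamlined one I know. That route requires:

- the Marčenko-Pastur law and the limit of the largest noise eigenvalue;
- an approximation of the normalized trace of the resolvent with error $o_P(n^{-1/2})$, which Paul takes from Bai and Silverstein (2004);
- a central limit theorem for quadratic forms;
- a perturbation analysis of an equation in which the unknown eigenvalue occurs nonlinearly.

The proof below imports none of these. It uses rotational invariance, the classical central limit theorem, the Borel-Cantelli lemma and the min-max principle. The threshold is the condition for a geometric series to converge, and the variance is obtained by summing one. The almost sure limits needed along the way are proved, not quoted. Like Paul's theorem, and unlike the three later works just cited, the argument is confined to Gaussian data.

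Its ingredients have a history. The tridiagonal and bidiagonal forms of Gaussian matrices go back to Trotter (1984) and Silverstein (1985), and the latter used them to bound extreme eigenvalues; see also Dumitriu and Edelman (2002). The closest work is Bloemendal and Virág (2013), who observed that the reduction commutes with one spike and used this to study the critical regime. For several spikes they introduced a band form (Bloemendal and Virág (2016)). Remark 1.3 of the first paper points to an operator treatment of barely supercritical spikes. As I recall, the thesis of Bloemendal (2011) discusses the supercritical regime. I have not been able to consult it, and I claim no priority for the one-spike calculation.

Dumitriu and Edelman (2005) linearize eigenvalues in the chi entries, in a different limit. Abi Younes, Ding and Trogdon (2025) use the near constancy of such entries to detect spikes. Approximate eigenvectors were used by Füredi and Komlós (1981) to prove normality of a large outlier, and by Peng (2012) for deviation bounds in the spiked model. The quadratic error bound for a Rayleigh quotient is of Kato-Temple type (Kato (1949)).

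What is offered here is a complete argument for the general model, and two observations keep it short. The trial vector for one spike is independent of the other spiked rows, so no band form is needed. Also, the rank of the eigenvalue that it detects is determined by counting and monotonicity.

Section 2 states the results. Section 3 constructs the trial vector, and Section 4 proves the central limit theorem. Section 5, which is not needed for that theorem, treats the eigenvectors. Appendix A proves two elementary lemmas, and Appendix B checks the other forms of the variance given by Paul.

## 2. Statement and Discussion of the Results

The theorems are numbered as in Paul (2007). He assumes $\gamma<1$; here every $\gamma\in(0,\infty)$ is allowed. Write $\widehat\ell_\nu$ for the $\nu$th largest eigenvalue of $\mathbf S$, where $1\le\nu\le M$, and $\Longrightarrow$ for convergence in distribution. Almost sure statements hold however the samples for different $n$ are coupled. Put $\kappa=(1+\sqrt\gamma)^2$ and
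$$\rho(\ell)=\ell\Big(1+\frac{\gamma}{\ell-1}\Big),\qquad \theta(\ell)=\rho'(\ell)=1-\frac{\gamma}{(\ell-1)^2}. \tag{1}$$
The function $\rho$ is continuous and strictly increasing on $[1+\sqrt\gamma,\infty)$, and $\rho(1+\sqrt\gamma)=\kappa$. Let $m=N-M$ and $\gamma_n=m/n$, and let $\rho_n(\ell)$ denote $\rho(\ell)$ with $\gamma_n$ in place of $\gamma$.

### 2.1. Almost sure limits of the eigenvalues

The first two statements were originally proved by Baik and Silverstein (2006).

**Theorem 1.** *If $\ell_\nu\le1+\sqrt\gamma$, then $\widehat\ell_\nu\to\kappa$ almost surely.*

**Theorem 2.** *If $\ell_\nu>1+\sqrt\gamma$, then $\widehat\ell_\nu\to\rho(\ell_\nu)$ almost surely.*

### 2.2. Asymptotic normality of the eigenvalues

**Theorem 3.** *Let $\ell_\nu>1+\sqrt\gamma$ be a simple eigenvalue of $\Sigma$. Then*
$$\sqrt n\,\big(\widehat\ell_\nu-\rho_n(\ell_\nu)\big)\Longrightarrow N\Big(0,\ 2\ell_\nu^2\Big(1-\frac{\gamma}{(\ell_\nu-1)^2}\Big)\Big). \tag{2}$$
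*If $N/n-\gamma=o(n^{-1/2})$, then (2) also holds with $\rho(\ell_\nu)$ in place of $\rho_n(\ell_\nu)$.*

The last assertion is Paul's formulation. It follows from (2) because $\rho_n(\ell)-\rho(\ell)=\ell(\gamma_n-\gamma)/(\ell-1)$. The centering in (2) is the one used by Johnstone and Yang (2018). Nothing is assumed about the other spikes, which may be repeated, critical or subcritical.

### 2.3. Behavior of the eigenvectors

Let $\mathbf p_\nu=(p_{\nu1},\ldots,p_{\nu N})^T$ be a unit eigenvector of $\mathbf S$ for $\widehat\ell_\nu$, with $p_{\nu\nu}\ge0$. Let $p_{A,\nu}$ consist of its first $M$ coordinates, and let $\mathbf e_1,\ldots,\mathbf e_M$ be the standard basis of $\mathbb R^M$. The next two results are also from Paul (2007).

**Theorem 4.** (a) *If $\ell_\nu>1+\sqrt\gamma$ is simple, then $p_{\nu\nu}^2\to\ell_\nu\theta(\ell_\nu)/\rho(\ell_\nu)$ almost surely.*

(b) *If $\ell_\nu\le1+\sqrt\gamma$, then $p_{\nu\nu}\to0$ almost surely.*

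**Theorem 5.** *If $\ell_\nu>1+\sqrt\gamma$ is simple, then*
$$\sqrt n\Big(\frac{p_{A,\nu}}{\|p_{A,\nu}\|}-\mathbf e_\nu\Big)\Longrightarrow N_M\Big(0,\ \frac1{\theta(\ell_\nu)}\sum_{k\ne\nu}\frac{\ell_k\ell_\nu}{(\ell_k-\ell_\nu)^2}\,\mathbf e_k\mathbf e_k^T\Big).$$

## 3. Representation of the Data and a Trial Vector

Write the first $M$ rows of $\mathbf X/\sqrt n$ as $\sqrt{\ell_k}\,g_k^T$, and let $Z$ be the $m\times n$ matrix of the remaining rows. The entries of $g_1,\ldots,g_M$ and $Z$ are i.i.d. $N(0,1/n)$. The nonzero eigenvalues of $\mathbf S$ are those of
$$C=\frac1n\mathbf X^T\mathbf X=W+\sum_{k=1}^M\ell_k\,g_kg_k^T,\qquad W=Z^TZ. \tag{3}$$
The ordered eigenvalues of $C$ are therefore also denoted by $\widehat\ell_j$.

### 3.1. The bidiagonal form

Fix $\nu$. Let $Y$ be the $(m+1)\times n$ matrix obtained by placing the single row $g_\nu^T$ above $Z$, with rows and columns numbered from $0$. The following two standard facts are proved in Appendix A.

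**Lemma 1.** *There are orthogonal matrices $U=1\oplus U'$ and $V$, depending only on $Y$, such that the only nonzero entries of $B=UYV$ are $B_{ii}=a_i$ and $B_{i+1,i}=b_i$. These entries are independent, with $\sqrt n\,a_i\sim\chi_{n-i}$ and $\sqrt n\,b_i\sim\chi_{m-i}$.*

Extend $B$ by zeros to an infinite matrix acting on square-summable sequences. Thus $a_i$ and $b_i$ are defined for all $i\ge0$. Put $c=\sqrt{\gamma_n}$.

**Lemma 2.** (i) *Almost surely, $a_i\to1$ and $b_i\to\sqrt\gamma$ for each $i$, and also $\sup_i a_i\to1$ and $\sup_i b_i\to\sqrt\gamma$.*

(ii) *There is a constant $K$ such that $\sqrt n\,\mathbb E(|a_i-1|+|b_i-c|)\le K(1+i)$ for all large $n$ and all $i\ge0$.*

(iii) *For fixed $L$, the variables $\sqrt n(a_i-1)$ and $\sqrt n(b_i-c)$, $0\le i<L$, converge jointly in distribution to i.i.d. $N(0,1/2)$ variables.*

Since $\|W\|\le\|Y\|^2=\|B\|^2$ and $\|B\|\le\sup_i a_i+\sup_i b_i$, part (i) gives
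$$\limsup\|W\|\le\limsup\|B\|^2\le\kappa\qquad\text{almost surely.} \tag{4}$$

### 3.2. The trial vector

**Proposition 1.** *Let $\ell=\ell_\nu>1+\sqrt\gamma$, and write $\rho_n=\rho_n(\ell)$ and $\theta=\theta(\ell)$. There is a random vector $v\in\mathbb R^n$, which is a function of $(Z,g_\nu)$, such that*

(a) *$\|v\|\to1$ and $g_\nu^Tv\to\sqrt\theta$ almost surely;*

(b) *$\|(C-\rho_nI)v\|$ tends to $0$ almost surely and is $O_P(n^{-1/2})$;*

(c) *$\sqrt n\,v^T(C-\rho_nI)v\Longrightarrow N(0,2\ell^2\theta)$.*

**Proof.** First consider the one-spike matrix $A=W+\ell g_\nu g_\nu^T=Y^TDY$, where $D=\mathrm{diag}(\ell,1,1,\ldots)$. As $U$ commutes with $D$, the matrix $B^TDB$ is $V^TAV$ extended by zeros.

*An exact eigenvector.* Let $T$ be the infinite bidiagonal matrix with $1$ in place of every $a_i$ and $c$ in place of every $b_i$. Put $r=c/(\ell-1)$. The hypothesis $\ell>1+\sqrt\gamma$ ensures that $r\le q$ for some constant $q<1$ and all large $n$. Hence
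$$x=\sqrt{1-r^2}\,(1,r,r^2,\ldots)^T$$
is a unit vector. Now $(Tx)_0=x_0$, while $(Tx)_i=(1+c/r)x_i=\ell x_i$ for $i\ge1$. Also $(T^Tx)_i=x_i+cx_{i+1}$ for all $i$. Therefore
$$DTx=\ell x,\qquad T^Tx=(1+cr)x,\qquad T^TDTx=\ell(1+cr)x=\rho_nx. \tag{5}$$

*The perturbation.* Put $\Delta=B-T$. By (5),
$$\begin{aligned}(B^TDB-\rho_nI)x&=B^TD\Delta x+\ell\Delta^Tx,\\ x^T(B^TDB-\rho_nI)x&=2\ell\,x^T\Delta x+(\Delta x)^TD\,\Delta x.\end{aligned} \tag{6}$$
Both $\|\Delta x\|$ and $\|\Delta^Tx\|$ are at most
$$\eta=\sum_{i\ge0}q^i\big(|a_i-1|+|b_i-c|\big).$$
By Lemma 2(i) and dominated convergence, $\eta\to0$ almost surely. By Lemma 2(ii), $\eta=O_P(n^{-1/2})$.

Define $v=V(x_0,\ldots,x_{n-1})^T$. Then $\|v\|^2=1-r^{2n}$. Since $g_\nu^TV=(a_0,0,\ldots,0)$, we have $g_\nu^Tv=a_0\sqrt{1-r^2}$. As $1-r^2\to\theta$, this proves (a). The vector $V^T(A-\rho_nI)v$ consists of the first $n$ coordinates of $(B^TDB-\rho_nI)x$, and $v^TAv=x^TB^TDBx$. So (6) gives
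$$\|(A-\rho_nI)v\|\le\ell(\|B\|+1)\eta, \tag{7}$$
$$\big|v^T(A-\rho_nI)v-2\ell\,x^T\Delta x\big|\le\ell\eta^2+\rho_nr^{2n}=O_P(n^{-1}). \tag{8}$$

*The linear term.* Explicitly,
$$\sqrt n\,x^T\Delta x=(1-r^2)\sum_{i\ge0}\Big[r^{2i}\sqrt n\,(a_i-1)+r^{2i+1}\sqrt n\,(b_i-c)\Big]. \tag{9}$$
Lemma 2(iii) applies to the terms with $i<L$. By Lemma 2(ii), the expected absolute value of the rest tends to $0$ as $L\to\infty$, uniformly for large $n$. Thus (9) converges in distribution to a centered normal variable with variance
$$\lim_{n\to\infty}\frac{(1-r^2)^2}{2}\sum_{j\ge0}r^{2j}=\frac\theta2 .$$
With (4), (7) and (8), this proves (b) and (c) for $A$ in place of $C$.

*The other spikes.* For $k\ne\nu$ the vector $g_k$ is independent of $v$. Given $v$, the variable $g_k^Tv$ is centered normal with variance at most $1/n$. It is therefore $O_P(n^{-1/2})$, and it tends to $0$ almost surely by the Borel-Cantelli lemma. Also $\|g_k\|\to1$ almost surely, since $\|g_k\|$ is the entry $a_0$ for the index $k$. Finally,
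$$(C-A)v=\sum_{k\ne\nu}\ell_k(g_k^Tv)\,g_k,\qquad v^T(C-A)v=\sum_{k\ne\nu}\ell_k(g_k^Tv)^2=O_P(n^{-1}).$$
Hence (b) and (c) pass from $A$ to $C$. ∎

## 4. Proof of Theorem 3

Proposition 1 shows that $C$ has an eigenvalue near $\rho(\ell_\nu)$. It remains to show that this eigenvalue is the $\nu$th, that it is isolated, and that the Rayleigh quotient of $v$ approximates it closely enough.

### 4.1. Location of the eigenvalues and proof of Theorem 2

The quadratic forms of $C$ and $W$ agree on the orthogonal complement of $g_1,\ldots,g_M$. By the min-max principle and (4),
$$\limsup\widehat\ell_{M+1}\le\limsup\|W\|\le\kappa\qquad\text{almost surely.} \tag{10}$$

Suppose first that $\ell_1>\cdots>\ell_M>1+\sqrt\gamma$. For small $\epsilon>0$, the $M$ intervals $(\rho(\ell_k)-\epsilon,\rho(\ell_k)+\epsilon)$ are disjoint and lie above $\kappa+\epsilon$. The distance from a number $t$ to the spectrum of $C$ is at most $\|(C-tI)v\|/\|v\|$. So Proposition 1, applied to each index in turn, shows that almost surely each interval contains an eigenvalue for all large $n$. By (10), there are eventually at most $M$ eigenvalues above $\kappa+\epsilon$. The $k$th interval must then contain $\widehat\ell_k$, and so $\widehat\ell_k\to\rho(\ell_k)$ almost surely.

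For general spikes, keep $Z$ and the $g_k$ fixed. Every eigenvalue of (3) is nondecreasing in every coefficient $\ell_k$. Raising each $\ell_k$ to $\max(\ell_k,1+\sqrt\gamma)+\epsilon/k$ produces the case just treated. Letting $\epsilon\downarrow0$ along a sequence gives
$$\limsup\widehat\ell_k\le\rho\big(\max(\ell_k,1+\sqrt\gamma)\big)\qquad\text{almost surely, for }1\le k\le M. \tag{11}$$
If $\ell_\nu>1+\sqrt\gamma$, delete the terms with $k>\nu$ from (3), and lower $\ell_k$ to $\ell_k-k\epsilon$ for $k\le\nu$. For small $\epsilon$ this is again the case just treated, now with $\nu$ spikes. Hence $\liminf\widehat\ell_\nu\ge\rho(\ell_\nu)$ almost surely, and Theorem 2 is proved.

### 4.2. From the Rayleigh quotient to the eigenvalue

Let $\ell_\nu>1+\sqrt\gamma$ be simple, and use the notation of Proposition 1. If $\nu>1$, Theorem 2 gives $\lim\widehat\ell_{\nu-1}>\rho(\ell_\nu)$. By (11), or by (10) if $\nu=M$, we have $\limsup\widehat\ell_{\nu+1}<\rho(\ell_\nu)$. These bounds are deterministic. So there is a constant $\delta>0$ such that, almost surely for large $n$,
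$$|\widehat\ell_j-\rho_n|\ge\delta\qquad\text{for all }j\ne\nu .$$

Let $u$ be a unit eigenvector of $C$ for $\widehat\ell_\nu$. Write $v=\alpha u+w$ with $w\perp u$, choosing the sign of $u$ so that $\alpha\ge0$. Put $\varepsilon_n=\|(C-\rho_nI)v\|$. The vector $(C-\rho_nI)w$ is the component of $(C-\rho_nI)v$ orthogonal to $u$, so
$$\delta\|w\|\le\|(C-\rho_nI)w\|\le\varepsilon_n .$$
By Proposition 1(a) and (b), it follows that
$$\alpha\to1\quad\text{and}\quad\|u-v\|\to0\qquad\text{almost surely,} \tag{12}$$
and that $|w^T(C-\rho_nI)w|\le\varepsilon_n^2/\delta=O_P(n^{-1})$. Consequently
$$\alpha^2(\widehat\ell_\nu-\rho_n)=v^T(C-\rho_nI)v-w^T(C-\rho_nI)w=v^T(C-\rho_nI)v+O_P(n^{-1}).$$
Proposition 1(c) and Slutsky's theorem now give (2). This completes the proof of Theorem 3. ∎

## 5. Consequences for the Eigenvectors

Up to sign, $\mathbf p_\nu=\mathbf Xu/(n\widehat\ell_\nu)^{1/2}$, where $u$ is a unit eigenvector of $C$ for $\widehat\ell_\nu$. Thus, up to a common sign,
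$$p_{\nu k}=\big(\ell_k/\widehat\ell_\nu\big)^{1/2}\,y_k,\qquad y_k=g_k^Tu,\quad 1\le k\le M. \tag{13}$$
Theorem 4(b) uses Theorem 1, so that result is proved first.

### 5.1. Proof of Theorem 1

In view of (11), only the lower bound is needed. Since $\ell_\nu>1$, the matrix $C-Y^TY$ is positive semidefinite. So $\widehat\ell_\nu$ is at least the $\nu$th eigenvalue of $B^TB$.

Fix $\nu$ blocks of $L$ consecutive indices, with a gap between any two, and let $f_1,\ldots,f_\nu$ be their indicator vectors scaled to unit length. The vectors $Bf_j$ have disjoint supports. Each has $L-1$ coordinates of the form $(a_i+b_{i-1})/\sqrt L$, so $\liminf\|Bf_j\|^2\ge(1-1/L)\kappa$ almost surely. By the min-max principle, $\liminf\widehat\ell_\nu\ge(1-1/L)\kappa$. Now let $L\to\infty$. ∎

### 5.2. Proof of Theorem 4

**Part (a).** By (12) and Proposition 1(a), $y_\nu\to\sqrt{\theta(\ell_\nu)}$ almost surely. The claim follows from (13) and Theorem 2.

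**Part (b).** We use the familiar device of bounding an overlap by the response of the eigenvalues to a change in the spike. Let $\Phi(C)$ be the sum of the $M$ largest eigenvalues of $C$. It is the maximum of $\sum_{j\le M}u_j^TCu_j$ over orthonormal $u_1,\ldots,u_M$. Testing with leading eigenvectors of $C$, one of which is $u$, gives for $t>0$
$$t\,y_\nu^2\le\Phi(C+tg_\nu g_\nu^T)-\Phi(C).$$
Theorems 1 and 2 apply to both matrices, after reordering the spikes. Since $\ell_\nu\le1+\sqrt\gamma$, the right side has an almost sure limit which is at most
$$\rho(1+\sqrt\gamma+t)-\kappa=\frac{t^2}{\sqrt\gamma+t}.$$
Thus $\limsup y_\nu^2\le t/\sqrt\gamma$ almost surely. Let $t\downarrow0$ along a sequence and use (13). ∎

### 5.3. Proof of Theorem 5

This argument uses a form of Paul's $M\times M$ eigenvalue equation, with its coefficients read off from the trial vector. Keep the notation of Section 4.2, with $\ell=\ell_\nu$. Fix $\tau\in(\kappa,\rho(\ell))$. Put $R=(\rho_nI-W)^{-1}$ if $\|W\|\le\tau$, and $R=0$ otherwise. For large $n$, $R$ is a uniformly bounded function of $Z$. By (4), the first alternative eventually holds almost surely.

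Let $G_{kj}=g_k^TRg_j$. By (7), $(\rho_nI-W)v-\ell(g_\nu^Tv)g_\nu$ tends to $0$ in norm, so $\|v-\ell\sqrt\theta\,Rg_\nu\|\to0$ almost surely. Proposition 1(a) then gives
$$G_{\nu\nu}\to\frac1\ell,\qquad\|Rg_\nu\|^2\to\frac1{\ell^2\theta}\qquad\text{almost surely.} \tag{14}$$
Each $G_{kk}$ has the same law as $G_{\nu\nu}$, so $G_{kk}\to1/\ell$ in probability. By independence, $G_{kj}=O_P(n^{-1/2})$ for $j\ne k$. For $k\ne\nu$, the vector $g_k$ is independent of $(v,Rv)$, so (12) shows that $y_k$ and $g_k^TRu$ are $o_P(1)$.

The equation $Cu=\widehat\ell_\nu u$ reads
$$(\rho_nI-W)u=\sum_j\ell_jy_jg_j-(\widehat\ell_\nu-\rho_n)u .$$
Multiply on the left by $g_k^TR$, where $k\ne\nu$. The preceding estimates and Theorem 3 give
$$(1-\ell_kG_{kk})\,y_k=\ell\,G_{k\nu}\,y_\nu+o_P(n^{-1/2}).$$
Since $\ell_k\ne\ell$ and $y_\nu\to\sqrt\theta>0$, equation (13) yields
$$\sqrt n\,\frac{p_{\nu k}}{p_{\nu\nu}}=\frac{\sqrt{\ell_k\ell}}{\ell-\ell_k}\;\ell\sqrt n\,G_{k\nu}+o_P(1).$$
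Given $(Z,g_\nu)$, the variables $\ell\sqrt n\,G_{k\nu}$, $k\ne\nu$, are i.i.d. centered normal. Their variance $\ell^2\|Rg_\nu\|^2$ tends to $1/\theta$ by (14). So, with $h=p_{A,\nu}/p_{\nu\nu}-\mathbf e_\nu$, the vector $\sqrt n\,h$ has the limit law in the theorem. Finally $h\perp\mathbf e_\nu$, and hence
$$\frac{p_{A,\nu}}{\|p_{A,\nu}\|}=\frac{\mathbf e_\nu+h}{\sqrt{1+\|h\|^2}}=\mathbf e_\nu+h+O_P(n^{-1}).\qquad ∎$$

## Appendix A

### A.1. Proof of Lemma 1

Multiply $Y$ on the right by an orthogonal matrix that turns row $0$ into $(a_0,0,\ldots,0)$, where $\sqrt n\,a_0\sim\chi_n$. This matrix can be chosen as a function of row $0$ alone, for example a Householder reflection. The other rows therefore still have i.i.d. $N(0,1/n)$ entries, independent of $a_0$.

Next apply an orthogonal transformation to rows $1,\ldots,m$ that turns their part of column $0$ into $(b_0,0,\ldots,0)^T$, where $\sqrt n\,b_0\sim\chi_m$. It depends only on that part of column $0$. So the block in rows $1,\ldots,m$ and columns $1,\ldots,n-1$ again has i.i.d. $N(0,1/n)$ entries, independent of $(a_0,b_0)$.

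Repeat on this block until the rows or columns run out. The later row transformations fix rows $0$ and $1$, and the later column transformations fix column $0$. The entries and zeros already produced are therefore preserved. No row transformation involves row $0$, so $U=1\oplus U'$. ∎

### A.2. Proof of Lemma 2

Each of the at most $2n$ entries in Lemma 1 has the form $(\sqrt k+\xi)/\sqrt n$, where $k=n-i$ or $k=m-i$, and
$$\xi=\chi_k-\sqrt k=\frac{\chi_k^2-k}{\chi_k+\sqrt k}.$$
By the classical central limit theorem and Slutsky's theorem, $\xi\Longrightarrow N(0,1/2)$ as $k\to\infty$. For fixed $i$, both $\sqrt n-\sqrt{n-i}$ and $\sqrt m-\sqrt{m-i}$ tend to $0$. With independence, this gives (iii).

Next, $|\xi|\le|\chi_k^2-k|/\sqrt k$. Here $\chi_k^2-k$ is a sum of $k$ i.i.d. centered variables with all moments finite, so its sixth moment is $O(k^3)$. Hence $\mathbb E\xi^6$ is bounded uniformly in $k$. For each $\epsilon>0$, the probability that some entry has $|\xi|>\epsilon\sqrt n$ is then $O(n\cdot n^{-3})$. The Borel-Cantelli lemma gives (i).

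For an entry inside the original matrix, $\sqrt n|a_i-1|$ or $\sqrt n|b_i-c|$ is at most $|\xi|+i$. For an added zero, the same quantity equals $\sqrt n$ or $\sqrt m$. This is at most $i$ for large $n$, because added zeros have $i\ge\min(m,n)$. This proves (ii). ∎

## Appendix B

Paul also writes the variance in (2) in terms of the Marčenko-Pastur law $F_\gamma$. The agreement is a calculus identity, not used above. The measure $t\,dF_\gamma(t)$ is the semicircle law with density $(2\pi\gamma)^{-1}\{4\gamma-(t-1-\gamma)^2\}_+^{1/2}$. Put $s=\ell-1>\sqrt\gamma$ and $\zeta=\rho(\ell)-1-\gamma=s+\gamma/s$. The standard semicircle integral gives
$$\int\frac{t\,dF_\gamma(t)}{\rho(\ell)-t}=\frac{\zeta-\sqrt{\zeta^2-4\gamma}}{2\gamma}=\frac1s .$$
Differentiating in $\ell$ shows that $\int t(\rho(\ell)-t)^{-2}dF_\gamma(t)=1/(s^2-\gamma)$. Therefore
$$\frac{2\ell\rho(\ell)}{1+\ell\gamma\int t(\rho(\ell)-t)^{-2}dF_\gamma(t)}=\frac{2\ell\rho(\ell)}{1+\ell\gamma/(s^2-\gamma)}=2\ell^2\theta(\ell).$$
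These are the three expressions in equation (5) of Paul (2007).
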